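\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{\mathcal{P}_n^d}
\newcommand{\Nm}{\mathfrak{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}

\title{Pointwise Gradient Normalization Learns Every Variety\\ Below the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of the approximate vanishing ideal is to recover an algebraic variety from noisy points. Existing recovery guarantees are asymptotic and concern one fixed distribution, so they do not say how many points the task needs. In this paper, we determine this number for hypersurfaces. Points are drawn from an arbitrary distribution on a real hypersurface of degree $d$ in $\R^n$ and are observed with Gaussian noise of level $\sigma$. We prove that, for fixed $d$, $\Theta(n^d(\sigma/\epsilon)^{4d})$ observations are necessary and sufficient to find a degree-$d$ hypersurface that passes within $\epsilon$ of almost all of the noise-free distribution. No smoothness, reach, eigengap, or boundedness is assumed. We also give a monomial-order-free algorithm that attains this bound up to one logarithmic factor, in polynomial time and in a single pass. It normalizes polynomials by their derivatives separately at each point. The method extends to (i) varieties of any fixed dimension and degree, with a sample size linear in $n$, and (ii) an unknown noise level.
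\end{abstract}

\section{Introduction}
Basis construction algorithms for the approximate vanishing ideal receive noisy points and return polynomials that are meant to describe the variety behind them \cite{heldt,livni}. Kera and Hasegawa \cite{kera} showed that normalizing these polynomials by their gradients at the data removes spurious vanishing in polynomial time. It also makes the output consistent under translation and scaling. The question that motivates these algorithms remains: can the variety itself be found, and from how many points?

We study the standard model
\begin{align}\label{eq:model}
x_i=y_i+\sigma z_i,\qquad y_i\sim\mu,\qquad z_i\sim\mathcal N(0,I_n),
\end{align}
where all the draws are independent and $\mu$ is an unknown distribution on an unknown variety. The goal is a variety that passes within $\epsilon$ of the \emph{noise-free} points, where $\epsilon$ may be much smaller than $\sigma$. There are three obstacles to a guarantee that holds for every $\mu$.

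\medskip\noindent\textbf{Bias}---A polynomial that fits the observations need not fit the noise-free points. Every nonconstant polynomial returned by the algorithms of \cite{livni,kera} has mean zero on the observations. For points on the unit circle, the correct polynomial $|x|^2-1$ has mean $2\sigma^2$.

\medskip\noindent\textbf{Uneven scale}---The derivatives of a polynomial can be huge on one part of a variety and tiny on another. Sums over all the points are then dominated by the first part, and the fluctuation of these sums can hide the second part. Rescaling the polynomial by one number does not help.

\medskip\noindent\textbf{Loss of real zeros}---Accurate coefficients do not give an accurate zero set. The polynomial $x^2+a$ is close to $x^2$ for small $a>0$, but it has no real zero.

\medskip
We overcome all three. The main idea is to apply gradient normalization at each point separately, to include the higher derivatives, and to renormalize the whole basis after every observation. The results are as follows.
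\begin{itemize}
\item We give a one-pass algorithm that learns any hypersurface of degree $d$ in $O(\binom{n+d}{d}^3)$ operations per point. Its sample size depends on $\mu$ only through the logarithm of the variance (Theorem~\ref{thm:alg}).
\item We prove that the sample complexity over all distributions is $\Theta(n^d(\sigma/\epsilon)^{4d})$ (Theorem~\ref{thm:minimax}). Equivalently, the best uniform accuracy from a large number $N$ of points is of order $\sigma n^{1/4}N^{-1/(4d)}$. The one-pass algorithm is thus optimal up to its logarithm.
\item We learn varieties of any fixed dimension and degree $D$ from $O(n(\sigma/\epsilon)^4)+\widetilde O((\sigma/\epsilon)^{4D})$ points (Theorem~\ref{thm:codim}). We also learn hypersurfaces without knowing $\sigma$ (Theorem~\ref{thm:sigma}).
\end{itemize}

\section{Related Work}
Weighting algebraic residuals by gradients goes back to Sampson \cite{sampson} and Taubin \cite{taubin}. Iterative versions, such as Kanatani's renormalization, have been analyzed for small noise \cite{chernov}. For vanishing ideals, Kera and Hasegawa \cite{kera2} bound the extent to which a gradient-normalized polynomial vanishes on the unperturbed points. Their bound is governed by the size of the perturbation, so it does not reach below the noise level.

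The removal of bias by Hermite polynomials is known as adjusted least squares \cite{kukush,usevich}. It is consistent under an eigengap condition, even for unknown $\sigma$, by a theorem of Shklyar (see \cite[Theorem 2]{usevich}). The work closest to ours is that of Gonz\'alez-Sanz, Mordant, Samperio, and Sen \cite{gonzalez}. They estimate generators of the ideal at the rate $N^{-1/2}$ from a debiased moment matrix, and they obtain nearly this rate for the zero set around regular points. These results are asymptotic for a fixed latent model. They give faster rates in that setting, and our lower bound shows that such rates cannot be uniform. Uniform bounds are known for testing whether the \emph{observed} distribution is near a variety \cite{lerario,tamai}, a task in which the noise is not removed.

When the variety consists of $D$ points, Eq.~\eqref{eq:model} is a Gaussian mixture. For bounded centers, the optimal Wasserstein rate is $(n/N)^{1/4}+N^{-1/(4D-2)}$ \cite{heinrich,wu,doss}. For general smooth manifolds, the Hausdorff rate under Gaussian noise is only logarithmic \cite{genovese}. To our knowledge, no minimax rate was known for nonlinear varieties of positive dimension and given degree.

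We borrow several tools. Splitting one Gaussian observation into two is called data fission \cite{leiner}. Dividing each observation by its current norm is the idea of Tyler's estimator \cite{tyler}. The log-determinant potential is standard in online learning \cite{hazan}, and our quadratic update resembles Catoni's influence function \cite{catoni}. The scan over noise levels follows Lindsay \cite{lindsay}, and moment matching is the usual route to lower bounds for mixtures \cite{wu}.

\section{Preliminaries}
Let $\Pd$ be the space of real polynomials of degree at most $d\ge1$ in $n$ variables, and let $M=\binom{n+d}{d}$ be its dimension. The real zero set of $h$ is $V(h)$, and the distance to the empty set is infinite. For a list $G=(g_1,\dots,g_k)$ and $c\in\R^k$, we write $Gc=\sum_jc_jg_j$, and similarly for matrices. The letters $z,w,\xi$ denote independent standard Gaussian vectors, and $\gamma$ denotes their law. Costs count operations on real numbers, including square roots and Gaussian draws.

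\subsection{The learning problem}
\begin{defn}[Learning a hypersurface]
A distribution $\mu$ \emph{has degree at most $d$} if it is supported on $V(g^*)$ for some nonzero $g^*\in\Pd$. An estimator \emph{$(\epsilon,\delta)$-learns} $\mu$ if, from observations \eqref{eq:model}, it outputs a nonzero $h\in\Pd$ with
\[
\Pr[\dist(y,V(h))>\epsilon]\le\delta .
\]
The probability is over the observations, the randomness of the estimator, and a new point $y\sim\mu$.
\end{defn}
The error is measured under $\mu$ because $\mu$ may occupy a tiny piece of $V(g^*)$, in which case the rest cannot be determined.

\subsection{From gradients to Taylor norms}
\begin{defn}[Taylor norm and Hermite transform]
For $x\in\R^n$ and $s>0$, let
\[
\langle g,h\rangle_{x,s}=\sum_{\alpha}\frac{s^{2|\alpha|}}{\alpha!}\,\partial^\alpha g(x)\,\partial^\alpha h(x),\qquad H_s=\exp(-s^2\Delta/2),
\]
where $\alpha$ runs over all multi-indices and $\Delta$ is the Laplacian.
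\end{defn}
This is the Fischer inner product centered at $x$. Its norm starts with $\|g\|_{x,s}^2=g(x)^2+s^2|\nabla g(x)|^2+\cdots$ and stays positive at singular points. The operator $H_s$ is invertible on $\Pd$ and commutes with derivatives and translations. In terms of the Hermite polynomials, $(H_sg)(y+sz)=\sum_\alpha s^{|\alpha|}\partial^\alpha g(y)\He_\alpha(z)/\alpha!$. Hence every polynomial $g$ satisfies
\begin{align}\label{eq:hermite}
\E\,(H_sg)(y+sz)=g(y),\qquad \E\,(H_sg)(y+sz)^2=\|g\|_{y,s}^2 .
\end{align}
None of the following bounds depends on $n$.

\begin{lem}\label{lem:taylor}
Let $g,h,g_1,\dots,g_k\in\Pd$, where the $g_j$ are not all zero.
\begin{itemize}
\item[(a)] $\|gh\|_{y,s}\le\|g\|_{y,\sqrt2s}\|h\|_{y,\sqrt2s}$.
\item[(b)] $\E\|H_sg\|^2_{y+sz,s}=\|g\|^2_{y,\sqrt2s}$.
\item[(c)] $\|g\|_{x+a,s}\le(1+|a|/s)^d\|g\|_{x,s}$, and $x\mapsto\log\sum_j\|g_j\|_{x,s}^2$ is $(2\sqrt d/s)$-Lipschitz.
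\item[(d)] If $\dist(x,V(g))\le r\le1$, then $|g(x)|\le2r\|g\|_{x,1}$.
\end{itemize}
\end{lem}

\subsection{Standard inequalities}
We use four known facts. See \cite{janson} for (F1), \cite{ledoux} for (F2) and (F3), and \cite{goldberg} with \cite[Corollary 5.1]{cck} for (F4).
\begin{itemize}
\item[(F1)] A polynomial $p$ of degree at most $d$ satisfies $\|p\|_{L^4(\gamma)}\le3^{d/2}\|p\|_{L^2(\gamma)}$.
\item[(F2)] If $\varphi$ is $L$-Lipschitz, then $\E e^{\lambda(\varphi(z)-\E\varphi(z))}\le e^{\lambda^2L^2/2}$ for all $\lambda\in\R$.
\item[(F3)] A Borel set $B$ satisfies $\gamma(B)\Pr[\dist(z,B)\ge\rho]\le e^{-\rho^2/4}$.
\item[(F4)] Suppose that membership in a family of sets is given by one polynomial inequality of degree at most four in $v$ parameters. Then the family has VC dimension $O(v)$. If each set has probability at most $p\le1$, then the largest deviation of the empirical from the true probabilities, over $N$ independent points, has expectation
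\[
O\Bigl(\sqrt{vp\log(e/p)/N}+v\log(e/p)/N\Bigr).
\]
\end{itemize}

\section{Proposed Method}
The method has three parts, one for each obstacle. The proofs of all the statements are in the supplementary material.

\subsection{Pointwise normalization without bias}
For a list $G$ in $\Pd$ that is not all zero, we measure the vanishing at a noise-free point $y$ by
\[
r_G(y)=\frac{\sum_{g\in G}g(y)^2}{\sum_{g\in G}\|g\|_{y,2\sigma}^2}\in[0,1].
\]
Equation~\eqref{eq:hermite} gives an unbiased estimate of the numerator. Dividing it by a function of the same observation would bring the bias back. We therefore split an observation $x=y+\sigma z$ into
\[
u=x+\sigma w,\qquad v=x-\sigma w.
\]
Given $y$, these are independent with law $\mathcal N(y,s^2I_n)$, where $s=\sqrt2\sigma$. Define three bilinear forms on $\Pd$:
\[
Q_v(g,h)=(H_s(gh))(v),\qquad \Nm_u(g,h)=\langle H_sg,H_sh\rangle_{u,s},\qquad T_y(g,h)=\langle g,h\rangle_{y,2\sigma}.
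\]
For any form $A$, we write $A(g)=A(g,g)$, and $A(G)$ is the Gram matrix of $G$. The first two forms can be computed from the data.

\begin{lem}\label{lem:split}
Fix $y\in\R^n$ and $G$. Put $b=\tr\Nm_u(G)$ and $t=\tr T_y(G)$. For all $g,h\in\Pd$ and $q>0$, the following hold.
\begin{itemize}
\item[(a)] $\E Q_v(g)=g(y)^2$ and $\E Q_v(g,h)^2\le T_y(g)T_y(h)$.
\item[(b)] $\E[t/b]\ge1$ and $\E[(t/b)^q]\le e^{2dq(q+1)}$.
\item[(c)] $\E[\Nm_u(g)/b]\ge e^{-2d}\,T_y(g)/t$.
\end{itemize}
\end{lem}
Thus $\tr Q_v(G)/b$ has mean between $r_G(y)$ and $e^{4d}r_G(y)$. By Minkowski's inequality, its second moment is at most $e^{12d}$, wherever $y$ lies and whatever $G$ is.

\subsection{One-pass basis construction}
The input consists of observations $x_0,\dots,x_N$, the noise level $\sigma$, and a tolerance $\beta\in(0,1]$. Put $\eta=e^{-14d}\beta/4$. The initial basis $G_0$ consists of the polynomials $(x-x_0)^\alpha/((2\sigma)^{|\alpha|}\sqrt{\alpha!})$ with $|\alpha|\le d$, which are orthonormal for $T_{x_0}$. The following steps are performed for $i=1,\dots,N$.

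\paragraph{Step 1: Split the observation}
Draw a new $w$, and set $u=x_i+\sigma w$ and $v=x_i-\sigma w$.

\paragraph{Step 2: Normalize at the point}
Compute the symmetric matrix
\[
S_i=\eta\,\frac{Q_v(G_{i-1})-\beta\,\Nm_u(G_{i-1})}{\tr\Nm_u(G_{i-1})}.
\]

\paragraph{Step 3: Update the basis}
Factor $I+S_i+S_i^2=L_iL_i^\top$, and set $G_i=G_{i-1}L_i^{-\top}$.

\medskip\noindent
The output $G$ is chosen uniformly from $G_0,\dots,G_{N-1}$.

\begin{rem}
Step 3 is always possible because $1+\lambda+\lambda^2\ge3/4$. In the basis $G_0$, the entries of $Q_v$ and the derivatives that define $\Nm_u$ are products of values of univariate Hermite polynomials. One iteration therefore costs $O(M^3)$.
\end{rem}

\begin{rem}
Let $A_i$ be the inner product for which $G_i$ is orthonormal. An orthogonal change of $G_{i-1}$ only conjugates $S_i$. Hence $A_i$ does not depend on any ordering of monomials. The procedure also commutes with translations, and with scalings of the data and $\sigma$, like the gradient normalization of \cite{kera}.
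\end{rem}

The update shrinks the polynomials that do not vanish at $y_i$. The term $\beta\Nm_u$ offsets the effect of $S_i^2$, so that $A_i(g)$ does not grow on average when $g$ does vanish there.

\begin{lem}\label{lem:drift}
Condition on $G_{i-1}$ and $y_i$, and put $t_i=\tr T_{y_i}(G_{i-1})$. For every $g\in\Pd$,
\begin{align}
\E[A_i(g)-A_{i-1}(g)]&\le g(y_i)^2/t_i,\label{eq:drift}\\
\E\log\det(I+S_i+S_i^2)&\ge\eta\,(r_{G_{i-1}}(y_i)-2\beta).\label{eq:det}
\end{align}
\end{lem}
By Eq.~\eqref{eq:det}, the determinant of $A_i$ grows exponentially while the basis fits poorly. By Eq.~\eqref{eq:drift}, one vanishing polynomial is enough to keep $1/t_i$ bounded on average, and then $A_i$ grows only linearly. Comparing the two gives the following.

\begin{prop}\label{prop:pass}
Let $\mu$ have degree at most $d$, let $R^2=\E|x_0-x_1|^2<\infty$, and let $N\ge3$. For a new point $y\sim\mu$,
\[
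\E\,r_G(y)\le2\beta+\frac{5dM\log(NR/\sigma)}{\eta N}.
\]
\end{prop}

\subsection{Recovery of real zeros}
For $0<\epsilon\le\sigma$ and $0<\delta<1$, set
\begin{align}\label{eq:parameters}
\rho=2\sqrt{\log(128\cdot9^d/\delta)},\qquad\tau=\epsilon/\rho,\qquad\beta=\frac{\delta^3}{1100}\Bigl(\frac{\tau}{6\sigma}\Bigr)^{2d}.
\end{align}
From a list $G$, we form the single polynomial
\begin{align}\label{eq:round}
h(x)=(H_\tau g)(x+\tau w),\qquad g=G\xi .
\end{align}
The operator $H_\tau$ forces a change of sign around each point where $g$ nearly vanishes. For example, it turns $x^2+a$ into $x^2+a-\tau^2$. By itself, this would only place a zero at a distance of order $\tau\sqrt n$. The random translation removes the factor $\sqrt n$.

\begin{lem}\label{lem:sign}
Fix $y\in\R^n$.
\begin{itemize}
\item[(a)] For $g=G\xi$ and $\theta,\kappa>0$, we have $\Pr[\,|g(y)|>\theta\|g\|_{y,2\sigma}]\le\sqrt{e\kappa}+r_G(y)/(\theta^2\kappa)$.
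\item[(b)] Let $0<\tau\le2\sigma$, and let a nonzero $g\in\Pd$ satisfy $|g(y)|\le\frac12(\tau/6\sigma)^d\|g\|_{y,2\sigma}$. Then $(H_\tau g)(y+\tau z)$ takes each sign with probability at least $9^{-d}/16$.
\end{itemize}
\end{lem}

\begin{prop}\label{prop:round}
For every $y\in\R^n$ and every list $G$ that is not all zero, the polynomial \eqref{eq:round} satisfies
\[
\Pr[\dist(y,V(h))>\epsilon]\le\frac\delta2+\frac{\delta\,r_G(y)}{6\beta}.
\]
\end{prop}

\begin{thm}\label{thm:alg}
There is an absolute constant $C$ such that the following holds. Let $\mu$ have degree at most $d$, let $R^2=\E|x_0-x_1|^2<\infty$, and let $0<\epsilon\le\sigma$ and $0<\delta<1$. If
\[
N\ge\frac{1}{\delta^{6}}\binom{n+d}{d}\Biggl(\frac{C\sigma\sqrt{d+\log(1/\delta)}}{\epsilon}\Biggr)^{4d}\log\frac{NR}{\sigma},
\]
then Steps 1--3 with the parameters \eqref{eq:parameters}, followed by Eq.~\eqref{eq:round}, $(\epsilon,\delta)$-learn $\mu$. The cost is $O(NM^3)$.
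\end{thm}
Since $M\le N$, the cost is polynomial in the size of the input even when $d$ grows.

\section{Results}
\subsection{The exact sample complexity}
\begin{thm}\label{thm:minimax}
For every $d\ge1$ there is $c_d>0$, and for every $0<\delta\le c_d$ there is $C_{d,\delta}$, such that the following holds for all $n\ge2$ and $0<\epsilon\le c_d\sigma$. Let $N^*$ be the least number of observations from which one estimator, knowing $\sigma$, $(\epsilon,\delta)$-learns every distribution of degree at most $d$ on $\R^n$. Then
\[
c_d\,n^d(\sigma/\epsilon)^{4d}\le N^*\le C_{d,\delta}\,n^d(\sigma/\epsilon)^{4d}.
\]
The lower bound already holds for distributions with $R^2=O_d(n\sigma^2)$.
\end{thm}
The upper bound needs no moment of $\mu$. It uses the same pointwise normalization with an exhaustive minimization. For the lower bound, we construct $\exp(\Omega_d(n^d))$ hypersurfaces, each of which carries a distribution with exactly the Gaussian moments up to degree $2d-1$.

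\subsection{Varieties of any dimension}
The degree of a complex algebraic set means the sum of the degrees of its irreducible components, whose dimensions may differ.

\begin{thm}\label{thm:codim}
Fix $m\ge0$, $D\ge1$, and $0<\delta<1$. Let $n>m$, $k=\min\{n,(m+1)D\}$, and $0<\epsilon\le\sigma$. Suppose that $\mu$ is supported on the real points of an algebraic set in $\mathbb C^n$ of dimension at most $m$ and degree at most $D$. From
\[
N\ge C_{m,D,\delta}\Bigl(n(\sigma/\epsilon)^4+(\sigma/\epsilon)^{4D}\log(NR/\sigma)\Bigr)
\]
observations, one can compute in polynomial time $n-k$ polynomials of degree one and $k-m$ polynomials of degree $D$ with the following properties.
\begin{itemize}
\item Their common complex zero set has dimension $m$ almost surely.
\item Their common real zero set $\widehat V$ satisfies $\Pr[\dist(y,\widehat V)>\epsilon]\le\delta$.
\end{itemize}
\end{thm}
The output has degree at most $D^{k-m}$. This may exceed $D$, but it is bounded independently of $n$. For $m=n-1\ge1$, Theorem~\ref{thm:minimax} shows that the exponent $4D$ is optimal.

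\subsection{Unknown noise level}
Here the accuracy is measured against $\sigma\sqrt n$, the typical length of a noise vector.

\begin{thm}\label{thm:sigma}
Let $\mu$ have degree at most $d$, and let $0<\zeta\le1$ and $0<\delta<1$. There is an algorithm that receives $d,\zeta,\delta$, any lower bound $0<\sigma_0\le\sigma$, and $2N+1$ observations, with the following property. If
\[
N\ge C_{d,\delta}\,M\zeta^{-4d}\log(NR/\sigma_0),
\]
then, with probability at least $1-\delta$, it stops after $O_{d,\delta}(\sqrt{nN}\log(2\sigma/\sigma_0))$ passes and outputs a nonzero $h\in\Pd$ with $\dist(y,V(h))\le\zeta\sigma\sqrt n$.
\end{thm}

\section{Conclusion}
We determined the sample complexity of learning a hypersurface under Gaussian noise, up to factors that depend on the degree and the confidence. Singularities and poor conditioning do not prevent recovery at a polynomial rate, and pointwise normalization attains that rate in one pass up to a logarithm. Our analysis assumes exact arithmetic, and we have not optimized the dependence on $d$ and $\delta$. It remains open whether an efficient algorithm can avoid the logarithm, and whether the output in Theorem~\ref{thm:codim} can be given degree $D$.

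\appendix
\section*{Supplementary Material}

\section{Proof of Lemmas~\ref{lem:taylor} and~\ref{lem:split}}
\subsection{Proof of Lemma~\ref{lem:taylor}}
By scaling, we may take $s=1$.

(a) The Leibniz rule and the Cauchy--Schwarz inequality give
\[
\frac{(\partial^\alpha(gh))^2}{\alpha!}\le2^{|\alpha|}\sum_{\alpha'+\alpha''=\alpha}\frac{(\partial^{\alpha'}g)^2}{\alpha'!}\frac{(\partial^{\alpha''}h)^2}{\alpha''!}.
\]
Evaluate at $y$ and sum over $\alpha$.

(b) Apply Eq.~\eqref{eq:hermite} to each derivative of $g$. The left-hand side becomes
\[
\sum_{\alpha',\alpha''}\frac{(\partial^{\alpha'+\alpha''}g(y))^2}{\alpha'!\,\alpha''!}=\sum_\alpha\frac{2^{|\alpha|}(\partial^\alpha g(y))^2}{\alpha!}.
\]

(c) We have $\sum_l\|\partial_lg\|_{x,1}^2=\sum_\alpha|\alpha|(\partial^\alpha g(x))^2/\alpha!\le\deg(g)\|g\|_{x,1}^2$. Hence the derivative along $a$ satisfies $\|\partial_ag\|_{x,1}\le|a|\sqrt{\deg g}\,\|g\|_{x,1}$. Iterating gives $\|\partial_a^jg\|_{x,1}/j!\le\binom dj|a|^j\|g\|_{x,1}$, and the first claim follows from $g(\cdot+a)=\sum_j\partial_a^jg/j!$. The derivative of $x\mapsto\|g\|_{x,1}^2$ along a unit vector $a$ is $2\langle g,\partial_ag\rangle_{x,1}$, which is at most $2\sqrt d\,\|g\|_{x,1}^2$ in absolute value. Summing over the $g_j$ gives the second claim.

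(d) If $g(x+a)=0$ and $|a|\le r$, then $g(x)=-\sum_{\alpha\ne0}\partial^\alpha g(x)a^\alpha/\alpha!$. Hence $|g(x)|\le(e^{r^2}-1)^{1/2}\|g\|_{x,1}\le2r\|g\|_{x,1}$. \qed

\subsection{Proof of Lemma~\ref{lem:split}}
Part (a) follows from Eq.~\eqref{eq:hermite} and Lemma~\ref{lem:taylor}(a), because $\sqrt2s=2\sigma$.

Lemma~\ref{lem:taylor}(b) gives $\E b=t$, so $\E[t/b]\ge1$ by Jensen's inequality. Write $u=y+sz$. By Lemma~\ref{lem:taylor}(c), $\log b$ is a $2\sqrt d$-Lipschitz function of $z$. Then (F2) with $\lambda=1$ and Jensen's inequality give
\begin{align}\label{eq:logb}
\log t-2d\le\E\log b\le\log t .
\end{align}
By (F2) with $\lambda=-q$, we get $\E b^{-q}\le\exp(-q\E\log b+2dq^2)\le t^{-q}e^{2dq(q+1)}$. This is (b).

For (c), we may assume $g\ne0$. Apply Eq.~\eqref{eq:logb} both to $G$ and to the list $(g)$:
\[
\E[\Nm_u(g)/b]\ge\exp(\E\log\Nm_u(g)-\E\log b)\ge e^{-2d}T_y(g)/t .
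\]
\qed

\section{Proof of Lemma~\ref{lem:drift} and Proposition~\ref{prop:pass}}
\subsection{Proof of Lemma~\ref{lem:drift}}
Write $G,S,y,t$ for $G_{i-1},S_i,y_i,t_i$. Put $Q=Q_v(G)/b$ and $K=\Nm_u(G)/b$, so that $S=\eta(Q-\beta K)$. The matrix $K$ is positive semidefinite with trace one, and thus $K^2\preceq K$.

Write $g=Gc$. Then $g=G_iL_i^\top c$, so
\[
A_i(g)-A_{i-1}(g)=c^\top Sc+|Sc|^2\le\eta\,c^\top Qc+2\eta^2|Qc|^2-(\eta\beta-2\eta^2\beta^2)\,c^\top Kc .
\]
Put $a=T_y(g)/t$. Since $u$ and $v$ are independent, Lemma~\ref{lem:split} gives
\begin{align*}
\E\,c^\top Qc&=g(y)^2\,\E b^{-1}\le e^{4d}g(y)^2/t,\\
\E|Qc|^2&=\E b^{-2}\sum_{g'\in G}\E Q_v(g,g')^2\le e^{12d}a,\\
\E\,c^\top Kc&\ge e^{-2d}a .
\end{align*}
We have $\eta\beta-2\eta^2\beta^2\ge\eta\beta/2$, and the choice of $\eta$ gives $2\eta^2e^{12d}=(\eta\beta/2)e^{-2d}$. The terms in $a$ therefore have a nonpositive sum. Since $\eta e^{4d}\le1$, Eq.~\eqref{eq:drift} follows.

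For all real $\lambda$, we have $\log(1+\lambda+\lambda^2)\ge\lambda-\lambda^2$. Indeed, the difference vanishes at $0$, and its derivative $\lambda(3+\lambda+2\lambda^2)/(1+\lambda+\lambda^2)$ has the sign of $\lambda$. Hence $\log\det(I+S+S^2)\ge\tr S-\|S\|_F^2$. By Lemma~\ref{lem:split},
\[
\E\tr S\ge\eta(r_G(y)-\beta),\qquad\E\|S\|_F^2\le2\eta^2(e^{12d}+\beta^2)\le\eta\beta .
\]
This proves Eq.~\eqref{eq:det}. \qed

\subsection{Proof of Proposition~\ref{prop:pass}}
Let $\E'$ be the expectation conditional on $x_0,y_1,\dots,y_N$. Under this conditioning, the pairs $(u,v)$ of different iterations are independent, so Lemma~\ref{lem:drift} applies to each iteration. Put
\[
\Gamma=\Bigl(1+\max_{1\le i\le N}\frac{|y_i-x_0|}{2\sigma}\Bigr)^{2d}.
\]
Since $A_0=T_{x_0}$, Lemma~\ref{lem:taylor}(c) gives $\Gamma^{-1}A_0(g)\le T_{y_i}(g)\le\Gamma A_0(g)$ for all $g$ and $i$.

We first bound $1/t_i$. The polynomial $g^*$ vanishes at every $y_i$, so Eq.~\eqref{eq:drift} gives $\E'A_{i-1}(g^*)\le A_0(g^*)$. The largest eigenvalue of $T_{y_i}(G_{i-1})$ is at most its trace, so $T_{y_i}(g^*)\le t_iA_{i-1}(g^*)$. Therefore
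\[
\E'[1/t_i]\le A_0(g^*)/T_{y_i}(g^*)\le\Gamma .
\]
Each $g\in G_0$ satisfies $g(y_i)^2\le T_{y_i}(g)\le\Gamma$. A second use of Eq.~\eqref{eq:drift} thus gives $\E'A_N(g)\le1+N\Gamma^2$.

Since $G_0=G_NL_N^\top\cdots L_1^\top$, we have $\det A_N(G_0)=\prod_i\det(I+S_i+S_i^2)$. Equation~\eqref{eq:det}, the bound $\det A\le(\tr A/M)^M$, and Jensen's inequality now give
\[
\eta\sum_{i=1}^N\bigl(\E'r_{G_{i-1}}(y_i)-2\beta\bigr)\le\E'\log\det A_N(G_0)\le M\log\bigl((N+1)\Gamma^2\bigr).
\]
We have $\E\max_i|y_i-x_0|\le\sqrt NR$ and $R\ge\sqrt2\sigma$. For $N\ge3$, the expectation of the right-hand side is at most
\[
M\log(N+1)+4dM\log\Bigl(1+\frac{\sqrt NR}{2\sigma}\Bigr)\le5dM\log\frac{NR}{\sigma}.
\]
Without the conditioning, $y_i$ is independent of $G_{i-1}$. Hence $\E r_{G_{i-1}}(y_i)=\E r_{G_{i-1}}(y)$, and dividing by $\eta N$ finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:sign}, Proposition~\ref{prop:round}, and Theorem~\ref{thm:alg}}
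\subsection{Proof of Lemma~\ref{lem:sign}}
(a) Put $t=\tr T_y(G)$. The variable $T_y(g)/t$ has the law of $\sum_j\lambda_j\xi_j^2$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Markov's inequality for $\exp(-T_y(g)/(2\kappa t))$ gives
\[
\Pr[T_y(g)\le\kappa t]\le e^{1/2}\prod_j(1+\lambda_j/\kappa)^{-1/2}\le\sqrt{e\kappa}.
\]
Also, $\E g(y)^2=r_G(y)t$, so $\Pr[g(y)^2>\theta^2\kappa t]\le r_G(y)/(\theta^2\kappa)$. Add the two bounds.

(b) Let $p=(H_\tau g)(y+\tau z)$. By Eq.~\eqref{eq:hermite}, $\|p\|_2=\|g\|_{y,\tau}\ge(\tau/2\sigma)^d\|g\|_{y,2\sigma}$, and so $|\E p|\le\frac123^{-d}\|p\|_2$. H\"older's inequality and (F1) give $\|p\|_1\ge\|p\|_2^3/\|p\|_4^2\ge3^{-d}\|p\|_2$. The positive and negative parts of $p$ thus each have mean at least $\frac143^{-d}\|p\|_2$. The Cauchy--Schwarz inequality gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:round}}
Take $\theta=\frac12(\tau/6\sigma)^d$ and $\kappa=\delta^2/(16e)$. Then $\theta^2\kappa\ge6\beta/\delta$. By Lemma~\ref{lem:sign}(a), $g$ satisfies the hypothesis of Lemma~\ref{lem:sign}(b) except with probability $\delta/4+\delta r_G(y)/(6\beta)$.

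Fix such a $g$. Both sets $\{z:\pm(H_\tau g)(y+\tau z)>0\}$ have measure at least $9^{-d}/16$. By (F3), the open ball of radius $\rho$ about $w$ meets both of them, except with probability $32\cdot9^de^{-\rho^2/4}=\delta/4$. The ball then contains a point $w'$ with $(H_\tau g)(y+\tau w')=0$. The point $y+\tau(w'-w)$ is a zero of $h$ within $\tau\rho=\epsilon$ of $y$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
For large $C$, the hypothesis implies $N\ge3$ and $N\ge20d\,e^{14d}\beta^{-2}M\log(NR/\sigma)$. Proposition~\ref{prop:pass} gives $\E r_G(y)\le3\beta$, and Proposition~\ref{prop:round} then bounds the failure probability by $\delta$. The output is nonzero almost surely because $G$ is a basis and $H_\tau$ is invertible. \qed

\section{Proof of Theorem~\ref{thm:minimax}}
In this section, $c$ and $C$ denote positive constants that depend only on $d$.

\subsection{The upper bound}
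Let $N\ge M$, and split every observation into $(u,v)$. For nonzero $g\in\Pd$, put $X_g=Q_v(g)/\Nm_u(g)$. Lemma~\ref{lem:split} and (F1) in degree $2d$ give
\[
\E X_g\ge\int r_{(g)}\,d\mu,\qquad\E X_{g^*}=0,\qquad\E X_g^4\le3^{4d}e^{40d}.
\]
Put $\Lambda=(N/M)^{1/4}$, and let $\widehat X_g$ be the sample mean of $X_g$ clipped to $[-\Lambda,\Lambda]$. Clipping changes the expectation by at most $C\Lambda^{-3}$. The clipped value equals
\[
\int_0^\Lambda\bigl(\mathbf 1\{X_g>\lambda\}-\mathbf 1\{X_g<-\lambda\}\bigr)\,d\lambda .
\]
For fixed $\lambda$, each event $\{\pm X_g>\lambda\}$ is one quadratic inequality in the $M$ coefficients of $g$. Its probability is at most $p_\lambda=\min\{1,C\lambda^{-4}\}$. By (F4),
\[
\E\sup_g|\widehat X_g-\E X_g|\le\frac{C}{\Lambda^3}+C\int_0^\Lambda\Biggl(\sqrt{\frac{Mp_\lambda\log(e/p_\lambda)}{N}}+\frac{M\log(e/p_\lambda)}{N}\Biggr)d\lambda\le C\sqrt{\frac MN}.
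\]
Take $\beta$ from Eq.~\eqref{eq:parameters}, and let $\widehat g$ minimize $\widehat X_g$ up to an additive error $\beta$. Comparing with $g^*$ gives $\E r_{(\widehat g)}(y)\le\beta+C\sqrt{M/N}$, which is at most $3\beta$ once $N\ge CM/\beta^2$. Apply Proposition~\ref{prop:round} to the list $(\widehat g)$. Since $M\le(2n)^d$, the upper bound follows.

\subsection{Hypersurfaces that carry Gaussian moments}
Write points as $(t,x)\in\R\times\R^{n-1}$, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. Let $\mathcal H$ be the span of the $\He_\alpha(x)$ with $|\alpha|=d$. Its dimension is $M'=\binom{n+d-2}{d}\ge cn^d$. For $q\in\mathcal H$, put
\[
g_q(t,x)=\He_d(t)-q(x).
\]
This polynomial is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $d$. Call a polynomial \emph{reduced} if it has total degree at most $2d-1$ and degree less than $d$ in $t$.

\begin{lem}\label{lem:moments}
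There are $a_1,c_1\in(0,1)$, depending only on $d$, such that every $q\in\mathcal H$ with $\|q\|\le a_1$ admits a distribution $\mu_q$ on $V(g_q)$ with the following properties.
\begin{itemize}
\item[(a)] $\mu_q$ and $\gamma$ have the same moments up to degree $2d-1$.
\item[(b)] The $x$-marginal of $\mu_q$ is at most $\frac32\gamma$, and $|t|\le C$ on the support.
\item[(c)] $\mu_q(|p|\ge c_1\|p\|)\ge c_1/2$ for every reduced $p$.
\end{itemize}
\end{lem}
\begin{proof}
The roots $t_1,\dots,t_d$ of $\He_d$ are real and simple. Let $\omega_j>0$ be their Gaussian quadrature weights. There is $a_0>0$ such that, for $|a|\le a_0$, the equation $\He_d(t)=a$ has $d$ uniformly separated real roots $t_j(a)$ with $|t_j(a)-t_j|\le C|a|$. Every univariate $p$ of degree less than $d$ then satisfies
\begin{align}\label{eq:quadrature}
\max_j|p(t_j(a))|\ge c\|p\|,\qquad\Bigl|\sum_j\omega_jp(t_j(a))-\int p\,d\gamma\Bigr|\le C|a|\,\|p\| .
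\end{align}
Let $B=\{x:|q(x)|\le a_0\}$, so that $\gamma(B^c)\le(a_1/a_0)^2$. Define a measure $\nu$ on $V(g_q)$ by
\[
\int f\,d\nu=\int_B\sum_j\omega_jf\bigl(t_j(q(x)),x\bigr)\,d\gamma(x).
\]
For reduced $p$, let $[p](x)$ be the norm of the univariate polynomial $p(\cdot,x)$. Then $\E[p]^2=\|p\|^2$, and $\E[p]^4\le C\|p\|^4$ by Jensen's inequality and (F1). The Paley--Zygmund inequality gives $\gamma([p]\ge\|p\|/2)\ge c$. For small $a_1$, at least half of this mass lies in $B$. The first bound in Eq.~\eqref{eq:quadrature} now gives
\begin{align}\label{eq:anti}
\nu(|p|\ge c_1\|p\|)\ge c_1,
\end{align}
with one $c_1$ for all sufficiently small $a_1$. The second bound and the Cauchy--Schwarz inequality give
\[
\Bigl|\int p\,d\gamma-\int p\,d\nu\Bigr|\le C\,\E\bigl(|q|\,[p]\bigr)+\E\bigl(\mathbf 1_{B^c}[p]\bigr)\le Ca_1\|p\| .
\]
By Eq.~\eqref{eq:anti}, $\int|p|\,d\nu\ge c_1^2\|p\|$. For small $a_1$, the functional $p\mapsto\int p\,d\gamma-\int p\,d\nu$ on reduced polynomials therefore has norm at most $\frac12$ with respect to $L^1(\nu)$. By the Hahn--Banach theorem, it equals $\int p\varphi\,d\nu$ for some $|\varphi|\le\frac12$.

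Set $\mu_q=(1+\varphi)\nu$. It agrees with $\gamma$ on reduced polynomials, including the constant $1$, so it is a distribution. Parts (b) and (c) follow from $\frac12\nu\le\mu_q\le\frac32\nu$. For (a), divide a polynomial of degree at most $2d-1$ by $g_q$, which is monic in $t$. This writes it as $fg_q+p$, where $\deg f<d$ and $p$ is reduced. The term $fg_q$ integrates to zero under both $\mu_q$ and $\gamma$.
\end{proof}

\begin{lem}\label{lem:kl}
For $0<\varrho\le\frac12$, let $P_q$ be the law of $\varrho y+\sqrt{1-\varrho^2}\,z$ with $y\sim\mu_q$. Then $\mathrm{KL}(P_q\|\gamma)\le C\varrho^{4d}$.
\end{lem}
\begin{proof}
Let $K_\varrho(x,\cdot)$ be the density of $\varrho x+\sqrt{1-\varrho^2}z$ with respect to $\gamma$. This is the Mehler kernel, which is symmetric. By symmetry, $\int K_\varrho(x,x')\,d\gamma(x)=1$, and in one variable $K_\varrho(t,t')\le(1-\varrho^2)^{-1/2}e^{t^2/2}$. Lemma~\ref{lem:moments}(b) therefore gives
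\[
\frac{dP_q}{d\gamma}(t',x')=\int K_\varrho(t,t')K_\varrho(x,x')\,d\mu_q(t,x)\le C .
\]
Parseval's identity and Lemma~\ref{lem:moments}(a) give
\[
\chi^2(P_q\|\gamma)=\sum_{|\alpha|\ge2d}\frac{\varrho^{2|\alpha|}}{\alpha!}\Bigl(\int\He_\alpha\,d\mu_q\Bigr)^2 .
\]
This sum is at most $C$ for $\varrho=\frac12$. Hence it is at most $C(2\varrho)^{4d}$ for $\varrho\le\frac12$. Finally, $\mathrm{KL}\le\chi^2$.
\end{proof}

\begin{lem}\label{lem:separate}
There is $r_0\in(0,1)$, depending only on $d$, with the following property. Say that a nonzero $f\in\Pd$ \emph{fits} $q$ if $\mu_q(\dist(y,V(f))>r_0)\le c_1/8$. If $f$ fits both $q$ and $q'$, then $\|q-q'\|<a_1/10$.
\end{lem}
\begin{proof}
Normalize $\|f\|=1$. Lemma~\ref{lem:taylor}(b) and Eq.~\eqref{eq:hermite} give
\begin{align}\label{eq:average}
\E\|f\|_{z,1}^2=\|H_1^{-1}f\|_{0,\sqrt2}^2\le2^d\|f\|^2 .
\end{align}
For $|t|\le C$ and $|t'|\le1$, Lemma~\ref{lem:taylor}(c) gives $\|f\|_{(t,x),1}\le C\|f\|_{(t',x),1}$. Average the square of this over $t'$ and use Lemma~\ref{lem:moments}(b). With Eq.~\eqref{eq:average}, we get $\int\|f\|_{y,1}^2\,d\mu_q\le C$. Thus $\|f\|_{y,1}\le C$ outside a set of mass $c_1/8$.

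Let $a$ be the coefficient of $t^d$ in $f$. Then $p=f-ag_q$ is reduced, and $p=f$ on $V(g_q)$. By Lemma~\ref{lem:moments}(c), some $y\in V(g_q)$ satisfies all of
\[
|p(y)|\ge c_1\|p\|,\qquad\|f\|_{y,1}\le C,\qquad\dist(y,V(f))\le r_0 .
\]
Lemma~\ref{lem:taylor}(d) gives $\|f-ag_q\|\le Cr_0$. The same holds for $q'$ with the same $a$. Therefore $|a|\,\|q-q'\|\le2Cr_0$ and $1\le|a|(\sqrt{d!}+1)+Cr_0$. A small $r_0$ gives the claim.
\end{proof}

\subsection{The lower bound}
Take a maximal $(a_1/10)$-separated subset $\mathcal Q$ of the ball of radius $a_1$ in $\mathcal H$. Comparing volumes gives $|\mathcal Q|\ge10^{M'}$. Put $\lambda=\epsilon/r_0$, and assume $\epsilon\le r_0\sigma/2$ and $\delta\le c_1/32$.

Draw $q$ uniformly from $\mathcal Q$, and let $\mu$ be the law of $\lambda y$ with $y\sim\mu_q$. This distribution has degree at most $d$, and $R^2\le Cn\sigma^2$ by Lemma~\ref{lem:moments}(b). After division by $\sqrt{\lambda^2+\sigma^2}$, an observation has the law $P_q$ with $\varrho\le\lambda/\sigma\le\frac12$. By Lemma~\ref{lem:kl}, the mutual information between $q$ and $N$ observations is at most $CN(\epsilon/\sigma)^{4d}$.

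Suppose that an estimator $(\epsilon,\delta)$-learns all these distributions, and let $h$ be its output. By Markov's inequality, $h(\lambda\,\cdot)$ fits $q$ with probability at least $3/4$. In that case, it determines $q$ by Lemma~\ref{lem:separate}. Fano's inequality gives
\[
CN(\epsilon/\sigma)^{4d}\ge\tfrac34M'\log10-\log2\ge M'\ge cn^d .
\]
This completes the proof of Theorem~\ref{thm:minimax}. \qed

\section{Proof of Theorem~\ref{thm:codim}}
Here the constants depend on $m,D,\delta$. We use two classical facts about degrees.

First, an irreducible variety of dimension $m'$ and degree $D'$ spans an affine space of dimension at most $m'+D'-1$. Summing over the components shows that $\mu$ is supported on a real affine space of dimension at most $k$.

Second, taking the closure of an affine image increases neither dimension nor degree, and a proper algebraic subset of degree at most $D$ lies in a hypersurface of degree at most $D$ \cite{heintz}. By taking a real or imaginary part of its equation, we see that every affine image of $\mu$ in $\R^{m+1}$ has degree at most $D$.

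\subsection{Reduction of the ambient dimension}
Use the first $N_1=\lfloor N/2\rfloor$ observations. Let $W$ be the affine space through their mean that is spanned by their top $k$ principal directions.

Condition on the $y_i$. After centering and an orthogonal transformation of the rows, the data matrix is $X=Y+\sigma Z$. It has $N_1-1$ rows, $Z$ is standard Gaussian, and $Y$ vanishes outside its first $k$ rows. Let the subscripts $1$ and $2$ denote the first $k$ rows and the remaining rows. Then
\[
X^\top X=X_1^\top X_1+F+\sigma^2(N_1-1-k)I,\qquad F=\sigma^2\bigl(Z_2^\top Z_2-(N_1-1-k)I\bigr).
\]
The standard bound for Gaussian sample covariances is $\E\|F\|_{\mathrm{op}}\le C\sigma^2(\sqrt{nN_1}+n)$ \cite{vershynin}.

The matrix $X_1^\top X_1$ has rank at most $k$, so the $(k+1)$-th eigenvalue of $X_1^\top X_1+F$ is at most $\|F\|_{\mathrm{op}}$. Every unit vector $a$ normal to $W$ thus satisfies $|X_1a|^2\le2\|F\|_{\mathrm{op}}$, and hence $|Ya|^2\le4\|F\|_{\mathrm{op}}+2\sigma^2\|Z_1\|_F^2$. The rank of $Y$ is at most $k$, and the sample means satisfy $\E|\bar x-\bar y|^2=\sigma^2n/N_1$. Since $N_1\ge n$, we obtain
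\[
\E\,\frac1{N_1}\sum_i\dist(y_i,W)^2\le C\sigma^2\sqrt{n/N_1}.
\]
The condition $\dist(y,W)>\epsilon/2$ is an inequality of degree four in a base point and an orthonormal frame of $W$, which make up $n(k+1)$ parameters. Markov's inequality and (F4) with $p=1$ give, for a new point $y$,
\[
\Pr[\dist(y,W)>\epsilon/2]\le C(\sigma/\epsilon)^2\sqrt{n/N_1}\le\delta/2 .
\]
The $n-k$ equations of $W$ are the first part of the output.

\subsection{One equation for each remaining direction}
Project the remaining observations and the new point $y$ onto $W$, and identify $W$ with $\R^k$. Projection preserves the model \eqref{eq:model} and does not increase $R$. Put $\delta'=\delta/(4k)$.

There is $c_3>0$ such that, for every nonzero $g\in\mathcal P_{m+1}^D$, every $y$, and a uniform unit vector $a$, the polynomial $p(t)=g(y+ta)$ satisfies
\begin{align}\label{eq:line}
\Pr\bigl[\|p\|_{0,2\sigma}<c_3\|g\|_{y,2\sigma}\bigr]\le\delta'.
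\end{align}
To see this, translate and scale so that $y=0$ and $2\sigma=\|g\|_{0,1}=1$. If no $c_3$ works, there is a convergent sequence $g^{(l)}\to g\ne0$ whose restrictions have norm below $1/l$ with probability greater than $\delta'$. The restriction of $g$ is nonzero for almost every $a$, so dominated convergence gives a contradiction.

Choose $\rho'\ge1$ with $\Pr[|\mathcal N(0,1)|>\rho']<9^{-D}/16$, and set
\[
\tau=\frac{\epsilon}{2\rho'\sqrt k},\qquad\theta=\frac{c_3}{2}\Bigl(\frac{\tau}{6\sigma}\Bigr)^D .
\]
Draw a uniform orthonormal frame $e_1,\dots,e_k$. For $j>m$, let $U_j=\mathrm{span}(e_1,\dots,e_m,e_j)$. Project the data onto $U_j$, using orthonormal coordinates that depend only on $U_j$. Run Steps 1--3 in degree $D$ with $\beta=c\theta^2$, and draw $g_j=G\xi$. We regard $g_j$ as a polynomial on $\R^k$ through the projection.

For small $c$, the assumed sample size, Proposition~\ref{prop:pass}, and Lemma~\ref{lem:sign}(a) give $|g_j(y)|\le\theta\|g_j\|_{y,2\sigma}$ except with probability $\delta'$. Given $U_j$, $g_j$, and $y$, the vector $e_j$ is uniform on the unit sphere of $U_j$. By Eq.~\eqref{eq:line}, the polynomial $p_j(t)=g_j(y+te_j)$ thus satisfies the hypothesis of Lemma~\ref{lem:sign}(b) at $0$, except with probability $2\delta'$. In that case, $H_\tau p_j$ takes both signs on $[-\rho'\tau,\rho'\tau]$ and has a root $t_j$ there.

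Output $h_j=\exp(-\tau^2\partial_{e_j}^2/2)\,g_j$ for $m<j\le k$. We have $h_j(y+te_j)=(H_\tau p_j)(t)$, and $h_j$ involves only the coordinates $1,\dots,m$ and $j$. Hence $y+\sum_{j>m}t_je_j$ is a common real zero within $\epsilon/2$ of $y$. The total failure probability is at most $\delta/2+2k\delta'=\delta$.

Finally, $G$ is a basis, so the coefficient in $h_j$ of the $D$-th power of the $j$-th coordinate is almost surely nonzero. The common complex zero set therefore projects onto $\mathbb C^m$ with finite fibers, and it has dimension $m$. \qed

\section{Proof of Theorem~\ref{thm:sigma}}
Here the constants depend on $d$ and $\delta$. There is $c_2>0$, depending only on $d$, such that every nonzero $f\in\Pd$ satisfies
\begin{align}\label{eq:tube}
\Pr[\dist(z,V(f))>c_2]\ge c_2 .
\end{align}
Indeed, normalize $\|f\|_{L^2(\gamma)}=1$. By (F1) and the Paley--Zygmund inequality, $|f(z)|\ge\frac12$ with probability bounded below in terms of $d$. By Eq.~\eqref{eq:average}, $\|f\|_{z,1}=O_d(1)$ on at least half of this event. Lemma~\ref{lem:taylor}(d) gives Eq.~\eqref{eq:tube}.

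\paragraph{The algorithm}
Put $\delta_1=\min\{\delta/6,c_2/2\}$ and $\zeta_1=\zeta/(1+c_2^{-1}\delta_1^{-1/2})$. Let $\beta^*$ be the tolerance in Eq.~\eqref{eq:parameters} for confidence $\delta_1$ and ratio $\epsilon/\sigma=\zeta_1$. Set $\beta=\delta_1e^{-4d}\beta^*/2$. Try the noise levels
\[
\sigma_l=\sigma_0\Bigl(1+\frac{\delta_1}{2\sqrt{nN}}\Bigr)^l,\qquad l=0,1,2,\dots
\]
For each $l$, run Steps 1--3 on the first $N+1$ observations with tolerance $\beta$ and with $\sigma_l$ in place of $\sigma$. On the other $N$ observations, estimate the mean of $\tr Q_v(G)/\tr\Nm_u(G)$ by the median of $\lfloor cN\beta^2\rfloor$ block means. Stop at the first $l$ whose estimate is at most $\frac32\beta^*+\beta$. Then apply Eq.~\eqref{eq:round} with noise level $\sigma_l$, accuracy $\zeta_1\sigma_l$, and confidence $\delta_1$.

\paragraph{The estimates are accurate}
Let $J=O(\sqrt{nN}\log(2\sigma/\sigma_0))$ be the number of levels $\sigma_l\le\sigma$. For such a level, the observations follow Eq.~\eqref{eq:model} with noise level $\sigma_l$ and with the law $\mu_l$ of $y+\sqrt{\sigma^2-\sigma_l^2}\,z$ in place of $\mu$. Put $\bar r_l=\int r_G\,d\mu_l$, where $r_G$ is defined with $\sigma_l$.

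By Lemma~\ref{lem:split}, given $G$, the statistic has mean in $[\bar r_l,e^{4d}\bar r_l]$ and variance at most $e^{12d}$. For small $c$, the inequalities of Chebyshev and Hoeffding show that its estimate has error at most $\beta$, except with probability $e^{-c'N\beta^2}$. The assumed sample size makes this at most $\delta_1/J$, because $n\le N$ and $\sigma\le R$. Thus all $J$ estimates are accurate except with probability $\delta_1$.

\paragraph{The scan stops in time}
Let $\sigma_*$ be the last level that is at most $\sigma$. Suppose first that the true noise level is $\sigma_*$. Proposition~\ref{prop:pass} gives $\E\int r_G\,d\mu\le3\beta$. By Markov's inequality, the mean of the statistic is at most $3e^{4d}\beta/\delta_1=\frac32\beta^*$ except with probability $\delta_1$. This level therefore passes the test with probability at least $1-2\delta_1$.

The KL divergence between the samples with noise levels $\sigma$ and $\sigma_*$ is at most $(2N+1)n(\sigma^2/\sigma_*^2-1)^2/4\le2\delta_1^2$. By Pinsker's inequality, the level $\sigma_*$ passes on the actual data with probability at least $1-3\delta_1$.

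\paragraph{The output is accurate}
With probability at least $1-4\delta_1$, the scan thus stops at some $\sigma_l\le\sigma$ with $\bar r_l\le\frac32\beta^*+2\beta\le3\beta^*$. Condition on such an outcome, and put $\tau_0=\sqrt{\sigma^2-\sigma_l^2}$. Proposition~\ref{prop:round} gives
\[
\Pr[\dist(y+\tau_0z,V(h))>\zeta_1\sigma_l]\le\delta_1<c_2 .
\]
If $c_2\tau_0\ge\zeta_1\sigma_l$, this would contradict Eq.~\eqref{eq:tube} for $f=h(y+\tau_0\,\cdot)$. Hence $\tau_0<\zeta_1\sigma/c_2$. Also, $|z|\le\sqrt{n/\delta_1}$ except with probability $\delta_1$. Therefore
\[
\dist(y,V(h))\le\zeta_1\sigma+\tau_0|z|\le\zeta\sigma\sqrt n,
\]
except with total probability $6\delta_1\le\delta$. \qed

\end{document}
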